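# Affine invariance of Newton methods for nonsmooth convex minimization: a second-order obstruction and a canonical $\mathcal V$-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal U$-Newton, Riemannian Newton and least-squares SQP directions of a partly smooth convex function coincide, but they depend on an inner product, which the classical Newton direction does not. This paper determines whether the dependence can be removed, for smooth active manifolds and positive definite $\mathcal U$-Hessians. Second-order information is insufficient. A measurable affine invariant direction, computed from the subdifferential and all the $\mathcal U$-Hessians at the current point, fails to converge Q-superlinearly for almost every linear perturbation whose minimizer is a nondegenerate curved point of the manifold. The best worst-case linear factor of such directions is found exactly. Third-order information is sufficient: a least-squares choice of the $\mathcal V$-space gives an affine invariant direction that converges locally quadratically at every nondegenerate minimizer. When the second fundamental form spans the normal space, this $\mathcal V$-space is unique and the whole iteration is affine invariant.

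## 1. Introduction

### 1.1. Motivation

Newton's method does not depend on coordinates: an affine change of variables in a smooth function produces the same change in its Newton iterates. The modern convergence theories of the method are built on this property [4, 14].

For a convex function $f$ that is partly smooth [9] relative to a manifold $\mathcal M$, several Newton methods are available, and Miller and Malick [13] unified them. The $\mathcal U$-Lagrangian theory [8] provides one Hessian $H^g$ for each subgradient $g$, and these Hessians differ in general [12]. Miller and Malick singled out the $\mathcal U$-gradient $g_{\mathcal U}$. They showed that

$$h_{\rm R}=-(H^{g_{\mathcal U}})^{-1}g_{\mathcal U}\tag{1.1}$$

is at once the $\mathcal U$-Newton direction, the Riemannian Newton direction, and the direction of sequential quadratic programming (SQP) with least-squares multipliers, and that it gives quadratic convergence.

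However, $g_{\mathcal U}$ is the point of $\operatorname{aff}\partial f(x)$ nearest to the origin, so it refers to an inner product. Section 2 shows that when $g_{\mathcal U}\ne0$, *every* subgradient is the $\mathcal U$-gradient for some inner product. Can the function itself make the choice? In other words, is there a fast Newton direction that is affine invariant?

We answer this question for positive definite $\mathcal U$-Hessians and for minimizers that are nondegenerate, meaning that $0$ is in the relative interior of the subdifferential. We consider $f$ together with its tilts $f-b^\top(\cdot)$.

Section 3 treats directions that depend measurably on the subdifferential and the $\mathcal U$-Hessians at the current point, with no memory. If such a direction is affine invariant, it fails to be Q-superlinear for almost every tilt whose minimizer is a point where $\mathcal M$ is curved (Theorem 3.6). The best Q-linear factor that can be guaranteed for all tilts has an explicit expression (Theorem 3.7). For the maximum of two smooth strongly convex functions, it is attained by taking for $g$ the midpoint of the subdifferential.

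Section 4 shows that one more derivative suffices. We choose the complement of $\mathcal U$ that makes the cubic terms of the $\mathcal U$-Lagrangians smallest, subject to the associated $g$ being a subgradient. The resulting direction is affine invariant and locally quadratically convergent (Theorem 4.4). No rank condition on the curvature and no differentiability of $\partial f$ are needed. The step that returns to $\mathcal M$ is invariant too when the second fundamental form spans the normal space (Theorem 4.5). Section 5 interprets these results for SQP.

Quadratic convergence is known for very general parameterizations [11] and multiplier estimates [5, 15]. There the auxiliary structure is supplied in advance, and later work on partly smooth Newton methods and $\mathcal U$-Hessians also works with a fixed inner product [1, 10]. Known invariant methods use information of another kind (see Section 5). The idea of fixing a transversal space by normalizing a cubic form comes from Blaschke's affine normal of a hypersurface [16], which was applied to level sets of smooth functions in [3]. We know of no earlier lower bound for invariant directions, nor of an invariant choice of the $\mathcal V$-space.

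### 1.2. Notation and assumptions

*Basic notation.* We write ri and aff for the relative interior and the affine hull, and $\mathrm P_E$ for the orthogonal projection onto $E$. Symmetric bilinear forms are identified with symmetric operators, and $\|u\|_H^2=H(u,u)$ when $H$ is positive definite. "Smooth" means $C^\infty$.

*Partial smoothness.* The following assumption holds throughout.

**Assumption 1.1 (Partial smoothness).** *The function $f:\mathbb R^n\to\mathbb R$ is convex, and $\mathcal M$ is a smooth submanifold of dimension $p$ and codimension $k$, with $p,k\geq1$. The restriction $f|_{\mathcal M}$ is smooth, $\partial f$ is continuous on $\mathcal M$, and $\operatorname{aff}\partial f(x)$ is a translate of the normal space at every $x\in\mathcal M$.*

Let $\mathcal U=\mathcal U(x)$ and $\mathcal V=\mathcal V(x)$ be the tangent and normal spaces. We recall some facts from [13, Sects. 2–3]. We have $\operatorname{aff}\partial f(x)=g_{\mathcal U}+\mathcal V$, where $g_{\mathcal U}=g_{\mathcal U}(x)\in\mathcal U$ is the gradient of $f|_{\mathcal M}$. Near $x$, the manifold consists of the points $x+u+v(u)$ with $u\in\mathcal U$, where

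$$v(u)=\tfrac12Q(u,u)+O(\|u\|^3)\in\mathcal V .$$

The symmetric bilinear map $Q=Q_x$ is the second fundamental form. We call $x$ *curved* if $Q_x\ne0$.

For $g\in\operatorname{aff}\partial f(x)$, define a quadratic form $H^g$ and a cubic form $T^g$ on $\mathcal U$ by

$$f(x+u+v(u))-f(x)-g^\top(u+v(u))=\tfrac12H^g(u,u)+\tfrac16T^g(u)+O(\|u\|^4).$$

When $g\in\operatorname{ri}\partial f(x)$, the left side is, near $0$, the $\mathcal U$-Lagrangian minus its affine part [13, Th. 2.5]. Thus $H^g$ is the $\mathcal U$-Hessian. Both forms are affine in $g$, and

$$H^{g+\nu}=H^g-\nu^\top Q\qquad(\nu\in\mathcal V).\tag{1.2}$$

Convexity makes $H^g$ positive semidefinite on $\partial f(x)$. Our second standing assumption holds in particular when $f$ is strongly convex.

**Assumption 1.2 (Positive $\mathcal U$-Hessians).** *For all $x\in\mathcal M$ and $g\in\operatorname{ri}\partial f(x)$, the form $H^g$ is positive definite.*

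*Tilts.* We set

$$f_b(y):=f(y)-b^\top y,\qquad \Omega:=\bigcup_{x\in\mathcal M}\operatorname{ri}\partial f(x).$$

The set $\Omega$ is open, and for $b\in\Omega$ the function $f_b$ has a unique minimizer $\bar x(b)\in\mathcal M$ (Lemma 2.2). The assumptions are preserved by tilts and by invertible affine changes of variables.

*Examples.* Two examples will illustrate the results.

**Example 1.3 (Maximum of two functions).** Let $f=\max\{F_0,F_1\}$, where $F_0,F_1$ are smooth, have positive definite Hessians, and have distinct gradients on $\mathcal M=\{F_0=F_1\}$. Let $H_i$ be the restriction of $\nabla^2F_i(x)$ to $\mathcal U$. The subgradient $(1-s)\nabla F_0(x)+s\nabla F_1(x)$ has $\mathcal U$-Hessian $(1-s)H_0+sH_1$. Hence $x$ is curved exactly when $H_0\ne H_1$.

**Example 1.4 (Maximum eigenvalue function).** Let $f=\lambda_1+\frac12\|\cdot\|^2$ on symmetric $m\times m$ matrices, with the Frobenius norm. Let $\mathcal M$ consist of the matrices whose largest eigenvalue has multiplicity $r$, where $2\le r<m$ (see [9, 17]). In an eigenbasis, write $x=\operatorname{diag}(\lambda I_r,\lambda I-\Sigma)$ with $\Sigma\succ0$. Tangent vectors and subgradients are

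$$u=\begin{bmatrix}\tau I_r&B\\B^\top&D\end{bmatrix},\qquad g=x+\operatorname{diag}(Z,0)\quad(Z\succeq0,\ \operatorname{tr}Z=1).$$

A Schur complement gives $H^g(u,u)=\|u\|^2+2\operatorname{tr}(ZB\Sigma^{-1}B^\top)$. By (1.2), the values of $Q$ span $\mathcal V$.

### 1.3. Invariant sequential Newton methods

**Definition 1.5.** *A* rule *assigns a direction $h(f,x)\in\mathcal U(x)$ to every $f$ satisfying the assumptions and every $x\in\mathcal M$. The rule is*

*(i)* second-order *if $h(f,x)$ depends only on $x$, $\partial f(x)$ and the map $g\mapsto H^g$;*

*(ii)* third-order *if it depends only on these and the map $g\mapsto T^g$;*

*(iii)* invariant *if $h(f\circ A,A^{-1}x)=(\mathrm DA)^{-1}h(f,x)$ for all invertible affine maps $A$;*

*(iv)* measurable *if $(b,x)\mapsto h(f_b,x)$ is Borel for each $f$.*

For instance, (1.1) is a second-order rule, once it is set to zero where the inverse does not exist.

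**Algorithm 1.6 (Sequential method).** *Given $x\in\mathcal M$, repeat $x\leftarrow\varphi_x(h(f,x))$.*

Here $\varphi_x:\mathcal U(x)\to\mathcal M$ is any family of local parameterizations, smooth in both arguments, with $\varphi_x(0)=x$ and $\mathrm D\varphi_x(0)=I$. The tangential, exponential and projection families of [13] all qualify. They are used on small balls, where $\varphi_x(h)=x+h+O(\|h\|^2)$.

For $b\in\Omega$, let $\|d\|_b^2:=\|\mathrm P_{\mathcal U}d\|_{H^b}^2+\|\mathrm P_{\mathcal V}d\|^2$, all objects being taken at $\bar x(b)$. The *Q-factor* of a rule at $b$ is

$$q(b):=\limsup_{x\to\bar x(b),\ x\in\mathcal M}E(b,x),\qquad E(b,x):=\frac{\|x+h(f_b,x)-\bar x(b)\|_b}{\|x-\bar x(b)\|_b}.$$

When $q(b)$ is finite, replacing $x+h$ by $\varphi_x(h)$ does not change it. So $q(b)$ is the asymptotic worst-case error reduction of one step of Algorithm 1.6, for any parameterization family. Q-superlinear convergence means $q(b)=0$. Our lower bounds concern this one-step factor, and all our convergence statements are local.

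## 2. $\mathcal{VU}$-Theory without an Inner Product

The tangent space and the subdifferential do not involve the inner product, but $\mathcal V$ does. We record what happens when $\mathcal V$ is replaced, and then how minimizers depend on the tilt.

### 2.1. Change of complement

Every complement of $\mathcal U$ in $\mathbb R^n$ has the form

$$W=\{w+Sw\mid w\in\mathcal V\}$$

for a unique linear map $S:\mathcal V\to\mathcal U$. For small $u\in\mathcal U$, let $\psi_W(u)$ be the point of $\mathcal M\cap(x+u+W)$ near $x$. Set

$$\ell^g_W(u):=f(\psi_W(u))-f(x)-g^\top(\psi_W(u)-x),\qquad X(u):=SQ(u,u).$$

**Lemma 2.1 (Change of complement).** *We have $\ell_W^g(u)=\frac12H^g(u,u)+\frac16T_W^g(u)+O(\|u\|^4)$, where*

$$T_W^g(u)=T^g(u)+3H^g(u,X(u)).\tag{2.1}$$

*Exactly one element of $\operatorname{aff}\partial f(x)$ is orthogonal to $W$, namely $g_W=g_{\mathcal U}-S^\top g_{\mathcal U}$. It satisfies*

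$$H^{g_W}(u,u)=H^{g_{\mathcal U}}(u,u)+g_{\mathcal U}^\top X(u),\qquad f(\psi_W(u))=f(x)+g_{\mathcal U}^\top u+\ell^{g_W}_W(u).\tag{2.2}$$

*Proof.* The point $x+u'+v(u')$ lies in $x+u+W$ exactly when

$$u'-Sv(u')=u.\tag{2.3}$$

Hence $u'=u+\frac12X(u)+O(\|u\|^3)$, and substitution gives the expansion and (2.1).

For $\nu,w\in\mathcal V$ we have $(g_{\mathcal U}+\nu)^\top(w+Sw)=(\nu+S^\top g_{\mathcal U})^\top w$, which identifies $g_W$. The first equality in (2.2) then follows from (1.2). The second follows from $\psi_W(u)-x-u\in W$. □

By (2.2), if the inner product is changed so that $W$ becomes the normal space, the $\mathcal U$-Newton direction becomes $-(H^{g_W})^{-1}g_{\mathcal U}$. When $g_{\mathcal U}\ne0$, the vector $S^\top g_{\mathcal U}$ can be any element of $\mathcal V$. Thus every subgradient is $g_W$ for some $W$.

Now let $\tilde f=f\circ A$ and $L=\mathrm DA$. At $A^{-1}x$, the tangent space for $\tilde f$ is $L^{-1}\mathcal U$ and the subdifferential is $L^\top\partial f(x)$. The definitions give

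$$\tilde\ell^{\,L^\top g}_{L^{-1}W}(u)=\ell^g_W(Lu),\qquad\text{hence}\qquad\tilde H^{L^\top g}(u,u)=H^g(Lu,Lu).\tag{2.4}$$

So $H^g$, $T_W^g$, $g_W$ and the linear form $u\mapsto g_{\mathcal U}^\top u$ on $\mathcal U$ are all independent of coordinates.

### 2.2. Tilted minimizers

The pairs $(x,g)$ with $x\in\mathcal M$ and $g\in\operatorname{aff}\partial f(x)$ form a smooth affine bundle of total dimension $n$. Let $\mathcal N$ be the subset where $g\in\operatorname{ri}\partial f(x)$.

**Lemma 2.2 (Tilted minimizers).** *The set $\mathcal N$ is open in this bundle, and $\Omega$ is open in $\mathbb R^n$. For $b\in\Omega$, the function $f_b$ has a unique minimizer $\bar x(b)$. The map $b\mapsto(\bar x(b),b)$ is a diffeomorphism of $\Omega$ onto $\mathcal N$, and $\mathrm D\bar x(b)=(H^b)^{-1}\mathrm P_{\mathcal U}$.*

*Proof.* In a local orthonormal frame of $\mathcal V$, the sets $\partial f(x)-g_{\mathcal U}(x)$ are convex bodies of $\mathbb R^k$ that depend continuously on $x$. A closed ball in the interior of one of them lies in the interior of all nearby ones [19, Prop. 4.15]. Hence $\mathcal N$ is open.

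Let $(x,b)\in\mathcal N$. For small $u$, the minimum of $f_b$ on $x+u+\mathcal V$ is attained only at $x+u+v(u)$ [13, Th. 2.5]. Since $H^b\succ0$, the point $x$ is a strict local minimizer of $f_b$, hence its only minimizer. So the projection $(x,b)\mapsto b$ is injective on $\mathcal N$.

The bundle is defined by the vanishing of the gradient of $f_b|_{\mathcal M}$ at $x$. Its tangent vectors therefore satisfy $H^b\dot x=\mathrm P_{\mathcal U}\dot b$. The projection thus has an invertible derivative, and the remaining claims follow. □

By Fubini's theorem, a measurable subset of $\Omega$ is null if and only if it meets $\operatorname{ri}\partial f(x)$ in a set of $k$-dimensional measure zero for almost every $x\in\mathcal M$.

We will also use the quadratic convergence theorem [13, Lemma 4.3]. If $0\in\operatorname{ri}\partial f(\bar x)$ and $e=\|x-\bar x\|$, then $h_{\rm R}=O(e)$ and

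$$\varphi_x(h_{\rm R})-\bar x=O(e^2),\qquad x+h_{\rm R}-\bar x=O(e^2).\tag{2.5}$$

## 3. Second-Order Rules

### 3.1. Normal tilts are shears

The obstruction is that, to second order, a normal tilt cannot be distinguished from a change of variables.

**Lemma 3.1 (Blindness to normal tilts).** *Let $h$ be an invariant second-order rule. If $g_{\mathcal U}(x)\ne0$, then $h(f_\nu,x)=h(f,x)$ for all $\nu\in\mathcal V(x)$.*

*Proof.* Set

$$L=I-\frac{g_{\mathcal U}\nu^\top}{\|g_{\mathcal U}\|^2},\qquad A(y)=x+L(y-x).$$

The map $L$ has determinant $1$ and is the identity on $\mathcal U$. Every $g\in\partial f(x)$ satisfies $g_{\mathcal U}^\top g=\|g_{\mathcal U}\|^2$, so $L^\top g=g-\nu$.

By (2.4), the function $f\circ A$ has subdifferential $\partial f(x)-\nu$ at $x$, and its $\mathcal U$-Hessian for $g-\nu$ is $H^g$. The same is true of $f_\nu$. Therefore

$$h(f_\nu,x)=h(f\circ A,x)=L^{-1}h(f,x)=h(f,x).\qquad\square$$

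**Remark 3.2.** When $p\ge2$, nothing is lost by requiring directions to be tangent. Take $\zeta\in\mathcal U\setminus\{0\}$ orthogonal to $g_{\mathcal U}$. The maps $I+\zeta\nu^\top$, for $\nu\in\mathcal V$, preserve the second-order data, and the only vectors fixed by all of them are those of $\mathcal U$.

### 3.2. The minimax factor

Lemma 3.1 suggests a game. Knowing the gradient $\gamma$, the rule must approximate $(H^g)^{-1}\gamma$ without knowing $g$. For $\gamma\in\mathcal U\setminus\{0\}$ and $z\in\mathcal U$, define

$$r(z,\gamma,H):=\frac{\|z-H^{-1}\gamma\|_H}{\|H^{-1}\gamma\|_H},\qquad\rho(x):=\sup_{\gamma\ne0}\ \inf_z\ \sup_{g\in\operatorname{ri}\partial f(x)}r(z,\gamma,H^g).$$

Taking $z=0$ shows that $\rho(x)\le1$. Define also

$$\kappa(x):=\sup\ \lambda_{\max}\Big(\Big(\sum_i\mu_iH^{g_i}\Big)\Big(\sum_i\mu_i(H^{g_i})^{-1}\Big)\Big).$$

This supremum runs over finite families $g_i\in\operatorname{ri}\partial f(x)$ and weights $\mu_i\ge0$ with sum $1$. It is a matrix analogue of the constant in Kantorovich's inequality [6].

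**Lemma 3.3 (Value of the game).** *Let $\theta\ge0$ and $\gamma\ne0$. There is a $z$ with $r(z,\gamma,H^g)\le\theta$ for all $g\in\operatorname{ri}\partial f(x)$ if and only if*

$$(1-\theta^2)\sum_i\mu_i\,\gamma^\top(H^{g_i})^{-1}\gamma\ \le\ \gamma^\top\Big(\sum_i\mu_iH^{g_i}\Big)^{-1}\gamma\tag{3.1}$$

*for all such families and weights. Consequently*

$$\rho(x)=\sqrt{1-1/\kappa(x)}.\tag{3.2}$$

*Proof.* The inequality $r(z,\gamma,H^g)\le\theta$ reads

$$P_g(z):=z^\top H^gz-2\gamma^\top z+(1-\theta^2)\,\gamma^\top(H^g)^{-1}\gamma\le0.$$

Each of these inequalities defines a compact set. They therefore have a common solution exactly when every finite subfamily does.

The functions $P_g$ are convex and coercive. By the minimax theorem, a finite system $P_{g_i}\le0$ is solvable exactly when $\min_z\sum_i\mu_iP_{g_i}(z)\le0$ for all weights $\mu$. Computing this minimum gives (3.1). Finally, (3.1) holds for all $\gamma$, all families and all weights exactly when $1-\theta^2\le1/\kappa(x)$. □

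**Corollary 3.4 (Bounds on $\rho$).**

*(i) If $g,g'\in\partial f(x)$ have positive definite $\mathcal U$-Hessians and $R$ is an eigenvalue of $(H^{g'})^{-1}H^g$, then $\rho(x)\ge|R-1|/(R+1)$.*

*(ii) If $H_*\succ0$ and the eigenvalues of $H_*^{-1}H^g$ lie in $[1-\theta,1+\theta]$ for all $g\in\partial f(x)$, then $\rho(x)\le\theta$.*

*(iii) We have $\rho(x)>0$ if and only if $x$ is curved, and $\rho(x)=1$ if and only if $H^g$ is singular for some $g\in\partial f(x)$.*

*Proof.* Equal weights on $g$ and $g'$ give $\kappa\ge(2+R+1/R)/4$, by continuity if they are boundary points. This proves (i).

For (ii), take $z=H_*^{-1}\gamma$. Then $z-(H^g)^{-1}\gamma=(H_*^{-1}H^g-I)(H^g)^{-1}\gamma$, and $H_*^{-1}H^g$ is self-adjoint for the inner product $H^g$.

The first claim of (iii) follows from (i), (ii) and (1.2). If some $H^g$ is singular, approaching $g$ from the relative interior makes $R\to0$ in (i). Otherwise $\kappa$ is finite, since $\partial f(x)$ is compact. □

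### 3.3. The second-order obstruction

Lemma 3.1 compares problems that change with the current point, whereas $q(b)$ concerns one fixed problem. The next lemma connects the two. It does not require the rule to be continuous.

**Lemma 3.5 (Limit directions).** *Let $h$ be a measurable invariant second-order rule, let $\theta\ge0$, and let $\xi$ be a smooth nowhere vanishing tangent field on an open set $\mathcal M_0\subset\mathcal M$. The set $G=\{b\in\Omega\mid q(b)\le\theta\}$ is Lebesgue measurable. For almost every $x\in\mathcal M_0$ there exists $z\in\mathcal U(x)$ such that*

$$r(z,\xi(x),H^g)\le\theta\quad\text{for almost every }g\in G\cap\operatorname{ri}\partial f(x).\tag{3.3}$$

*Proof.* For positive integers $m,l$, let $G_{m,l}$ be the set of $b\in\Omega$ such that $E(b,x)\le\theta+1/l$ whenever $x\in\mathcal M$ and $0<\|x-\bar x(b)\|<1/m$. Its complement in $\Omega$ is the projection of a Borel set, so it is Lebesgue measurable [7, Th. 21.10]. Hence so is $G=\bigcap_l\bigcup_mG_{m,l}$.

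On the open set $\Omega_0=\bar x^{-1}(\mathcal M_0)$, define

$$\Phi_t(g):=g-t\,\xi(\bar x(g)).$$

As $t\to0$, this map tends to the identity in $C^1$ on compact sets. Approximation by continuous functions then shows that $1_C\circ\Phi_t\to1_C$ in $L^1_{\rm loc}(\Omega_0)$ for each measurable set $C$. By a diagonal argument, there is a sequence $t_j\downarrow0$ along which this convergence holds almost everywhere for all the sets $C=G_{m,l}$.

Let $g\in\Omega_0$ and $x=\bar x(g)$. Lemma 2.2 gives

$$x-\bar x(\Phi_t(g))=t\,(H^g)^{-1}\xi(x)+O(t^2).\tag{3.4}$$

For almost every $g\in G\cap\Omega_0$ and every $l$, there is an $m$ such that $\Phi_{t_j}(g)\in G_{m,l}$ for all large $j$. In view of (3.4), it follows that

$$\limsup_jE(\Phi_{t_j}(g),x)\le\theta.\tag{3.5}$$

By Fubini's theorem, almost every $x\in\mathcal M_0$ is such that (3.5) holds for almost every $g\in G\cap\operatorname{ri}\partial f(x)$. Fix such an $x$.

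As $g$ ranges over $\operatorname{ri}\partial f(x)$, the functions $f_{\Phi_{t_j}(g)}$ differ by normal tilts. Their common $\mathcal U$-gradient at $x$ is $t_j\xi(x)\ne0$. By Lemma 3.1 the rule gives all of them the same direction, which we write $-t_jz_j$. With (3.4),

$$E(\Phi_{t_j}(g),x)=\frac{\|(H^g)^{-1}\xi(x)-z_j+O(t_j)\|_{\Phi_{t_j}(g)}}{\|(H^g)^{-1}\xi(x)+O(t_j)\|_{\Phi_{t_j}(g)}}.$$

If no $g$ in this fiber satisfies (3.5), then (3.3) is vacuous. Otherwise $(z_j)$ is bounded. Any cluster point $z$ then satisfies $r(z,\xi(x),H^g)\le\theta$ for every $g$ that satisfies (3.5). □

**Theorem 3.6 (No superlinear convergence).** *Let $h$ be a measurable invariant second-order rule, and let $f$ satisfy Assumptions 1.1 and 1.2. Then $q(b)>0$ for almost every $b\in\Omega$ such that $\bar x(b)$ is curved.*

*Proof.* Let $x_0$ be curved. On a small neighborhood $\mathcal M_0$ of $x_0$, choose a smooth tangent field $w$ with $Q(w,\cdot)\ne0$ everywhere. By Lemma 2.2 we can also choose a smooth selection $g_0(x)\in\operatorname{ri}\partial f(x)$.

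Apply Lemma 3.5 with $\theta=0$ and $\xi=H^{g_0}w$. For almost every $x\in\mathcal M_0$ we obtain a $z$ such that $H^gz=\xi(x)$ for almost every $g\in G\cap\operatorname{ri}\partial f(x)$.

Suppose that this intersection has positive measure. The affine map $g\mapsto H^gz$ is then identically equal to $\xi(x)$. Taking $g=g_0$ gives $z=w$, and (1.2) gives $Q(w,\cdot)=0$, a contradiction. Hence $G\cap\bar x^{-1}(\mathcal M_0)$ is null. Countably many such neighborhoods cover the curved points. □

**Theorem 3.7 (Optimal factor).** *Let $f$ satisfy Assumptions 1.1 and 1.2.*

*(i) For every measurable invariant second-order rule, every $x_0\in\mathcal M$ and every $\theta<\rho(x_0)$, the set $\{b\in\Omega\mid q(b)>\theta\}$ has positive measure.*

*(ii) There is such a rule, the same for all $f$, with $q(b)\le\rho(\bar x(b))$ for every $b\in\Omega$.*

*Thus the least value of $\operatorname{ess\,sup}_\Omega q$ over these rules is $\sup_{\mathcal M}\sqrt{1-1/\kappa}$.*

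*Proof.* (i) We may assume $\theta\ge0$. By Lemma 3.3, inequality (3.1) fails at $x_0$ for some $\gamma$, $g_i$ and $\mu_i$. Extend $\gamma$ to a tangent field $\xi$, and extend the $g_i$ to continuous selections of $\operatorname{ri}\partial f$. Then (3.1) fails throughout a neighborhood $\mathcal M_0$ of $x_0$.

Suppose that $q\le\theta$ almost everywhere. Lemma 3.5 gives a point $x\in\mathcal M_0$ and a vector $z$ with $r(z,\xi(x),H^g)\le\theta$ for almost every $g\in\operatorname{ri}\partial f(x)$. By continuity this holds for all such $g$, which contradicts Lemma 3.3.

(ii) Set $h=0$ if $g_{\mathcal U}=0$ or if $H^g$ is singular for some $g\in\partial f(x)$. Otherwise set $h=-z$, where $z$ minimizes

$$\max_{g\in\partial f(x)}r(z,g_{\mathcal U},H^g)^2 .$$

This function of $z$ is strictly convex and coercive, so $z$ is unique. The rule is second-order, and it is invariant by (2.4). It is measurable because it is continuous on an open set of pairs $(b,x)$ and zero elsewhere.

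After tilting, we may assume $b=0$. Write $\bar x=\bar x(0)$. For $x$ near $\bar x$, Lemma 2.2 gives $g_{\mathcal U}\in\operatorname{ri}\partial f(x)$. By construction and Corollary 3.4(iii),

$$\|h-h_{\rm R}\|_{H^{g_{\mathcal U}}}\le\rho(x)\,\|h_{\rm R}\|_{H^{g_{\mathcal U}}}.$$

With (2.5), this yields $q(0)\le\limsup_{x\to\bar x}\rho(x)$.

If $\rho(\bar x)=1$, we are done. Otherwise the forms $H^g$, for $g\in\partial f(x)$, are uniformly positive definite near $\bar x$. In the definition of $\rho(x)$ we can then restrict $\gamma$ to the unit sphere and $z$ to a fixed ball, and let $g$ range over $\partial f(x)$. Continuity of $\partial f$ shows that $\rho$ is continuous at $\bar x$. □

**Example 3.8 (Maximum of two functions).** In Example 1.3, let $R$ be the largest of the eigenvalues of $H_0^{-1}H_1$ and their reciprocals. Corollary 3.4, with $H_*=(H_0+H_1)/2$, gives

$$\rho(x)=\frac{R-1}{R+1}.$$

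So an optimal invariant second-order method is the $\mathcal U$-Newton method with $g$ at the midpoint of $\partial f(x)$.

**Example 3.9 (Maximum eigenvalue function).** In Example 1.4, the operator $H^g$ is $I+Z\otimes\Sigma^{-1}$ on the block $B$ and the identity on the other blocks. Apply Corollary 3.4(i) to two orthogonal rank-one matrices $Z$. Apply Corollary 3.4(ii) to the operator obtained by replacing $Z$ with $I/2$. The two bounds coincide:

$$\rho(x)=\frac1{1+2(\lambda_r(x)-\lambda_{r+1}(x))}.$$

The optimal factor tends to $1$ as the spectral gap closes.

**Remark 3.10.** Linear convergence is available for each individual tilt, even when $\rho=1$. Let $c$ be the centroid of $\partial f(x)$. For $g\in\partial f(x)$, the point $c-(g-c)/k$ is also a subgradient [20, Lemma 2.3.3]. Hence $H^g\preceq(k+1)H^c$. The invariant rule $h=-\frac1{k+1}(H^c)^{-1}g_{\mathcal U}$ therefore has $q(b)<1$ for all $b\in\Omega$, by (2.5) and the computation in Corollary 3.4(ii).

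## 4. The Affine $\mathcal U$-Newton Method

### 4.1. Rigidity of the cubic terms

A change of complement leaves the $\mathcal U$-Hessians unchanged, but by (2.1) it adds $3H^g(u,X(u))$ to the cubic terms. We need to know that it cannot change the Newton direction much without changing these terms.

The reason is geometric. If the cubic terms are unchanged, the flow of the vector field $X$ preserves every quadratic form $H^g$. The components of $X$ are differences of these forms, so they are constant along the flow, and the trajectories are straight lines. But the trajectories stay on ellipsoids, so $X=0$. The next lemma gives a quantitative version.

**Lemma 4.1 (Rigidity).** *On a Euclidean space, let $\omega$ be a linear form, and let $B$ be a symmetric bilinear form with $a=\max_{\|u\|=1}|B(u,u)|$. Let $\delta,\eta\ge0$. Suppose that for each unit vector $u$ there is a vector $X(u)$ with*

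$$|\langle u,X(u)\rangle|\le\delta,\qquad|B(u,X(u))|\le\delta a,\qquad|\omega(X(u))-B(u,u)|\le\eta.$$

*Then $a\le18\,\delta\|\omega\|+2\eta$.*

*Proof.* It suffices to treat $\delta>0$. Changing the signs of $B$ and $\omega$ if necessary, assume that $B(u,u)$ attains the value $a$ on the unit sphere.

Put $\varepsilon=8\delta$, and let $u$ maximize $B(u,u)+\varepsilon\omega(u)$ on the sphere. The maximum is at least $a$, because $B$ is even and $\omega$ is odd. Hence $B(u,u)\ge a-\varepsilon\|\omega\|$.

The Lagrange condition is

$$2B(u,\cdot)+\varepsilon\omega=\mu\langle u,\cdot\rangle,\qquad\text{with }|\mu|\le2a+\varepsilon\|\omega\|.$$

Evaluating it at $X(u)$ gives $\varepsilon\,\omega(X(u))\le(4a+\varepsilon\|\omega\|)\delta$. Therefore

$$a-8\delta\|\omega\|-\eta\ \le\ \omega(X(u))\ \le\ \tfrac12a+\delta\|\omega\|,$$

which is the claim. □

### 4.2. The canonical $\mathcal V$-space

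The centroid $c$ of $\partial f(x)$ lies in the relative interior, so $H^c$ is an inner product on $\mathcal U$. For a cubic form, let $\|\cdot\|_c$ be the Frobenius norm of its symmetric coefficient tensor in an $H^c$-orthonormal basis. For a complement $W$, define

$$J(W):=\frac1{\operatorname{vol}\partial f(x)}\int_{\partial f(x)}\|T_W^g\|_c^2\,dg,\tag{4.1}$$

using $k$-dimensional volume. This is the square of a Euclidean norm of the affine map $g\mapsto T_W^g$. By (2.1), it is a convex quadratic function of $S$. We call $W$ *admissible* if $g_W\in\partial f(x)$.

**Theorem 4.2 (Canonical complement).** *Suppose that $g_{\mathcal U}(x)\ne0$. Then $J$ attains its minimum over the admissible complements, and all minimizers $W$ give the same form $H^{g_W}$. If the values of $Q_x$ span $\mathcal V(x)$, the minimizer is unique.*

*Proof.* Admissibility means $g_{\mathcal U}-S^\top g_{\mathcal U}\in\partial f(x)$. Since $g_{\mathcal U}\ne0$, the solutions $S$ form the sum of a nonempty compact convex set and a linear subspace. The image of this set under the affine map $S\mapsto(g\mapsto T_W^g)$ is closed and convex. It therefore has a unique element of least norm.

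Let $S_1,S_2$ be two minimizers, and set $X(u)=(S_1-S_2)Q(u,u)$. By (2.1), $H^g(u,X(u))=0$ for all $g$. By (1.2), also $Q(u,X(u))=0$.

Given $\zeta\in\mathcal U$, set $\omega(u)=\zeta^\top u$ and $B=\zeta^\top(S_1-S_2)Q$. Then $\omega(X(u))=B(u,u)$ and $B(u,X(u))=0$. Lemma 4.1 applies for the inner product $H^c$ with $\delta=\eta=0$, and gives $B=0$.

As $\zeta$ is arbitrary, $S_1Q=S_2Q$. By (2.2), the two forms $H^{g_W}$ are equal. If $Q$ spans $\mathcal V$, then $S_1=S_2$. □

**Algorithm 4.3 (Affine $\mathcal U$-Newton).** *Given $x\in\mathcal M$, repeat while $g_{\mathcal U}(x)\ne0$:*

1. *Find an admissible complement $W$ that minimizes $J$.*
2. *Compute $h_{\rm aff}=-(H^{g_W})^{-1}g_{\mathcal U}$.*
3. *Update $x\leftarrow\varphi_x(h_{\rm aff})$.*

We set $h_{\rm aff}=0$ when $g_{\mathcal U}=0$ or $H^{g_W}$ is singular. By Theorem 4.2 and Lemma 2.1, this defines a third-order rule. It is invariant by (2.4), since centroids and normalized volumes are preserved by invertible affine maps.

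### 4.3. Quadratic convergence

**Theorem 4.4 (Quadratic convergence of affine $\mathcal U$-Newton).** *Let $f$ satisfy Assumptions 1.1 and 1.2, and let $\bar x\in\mathcal M$ satisfy $0\in\operatorname{ri}\partial f(\bar x)$. For $x\in\mathcal M$ near $\bar x$ and $e=\|x-\bar x\|>0$,*

$$H^{g_W}=H^{g_{\mathcal U}}+O(e),\qquad h_{\rm aff}=h_{\rm R}+O(e^2),\qquad\varphi_x(h_{\rm aff})-\bar x=O(e^2).$$

*In particular, Algorithm 4.3 converges locally quadratically on $f_b$ for every $b\in\Omega$.*

*Proof.* Below, $C$ denotes constants independent of $x$ near $\bar x$. The gradient $g_{\mathcal U}$ is nonzero and $O(e)$. The forms $H^{g_{\mathcal U}}$ and $H^c$ are bounded and uniformly positive definite, by continuity of $g_{\mathcal U}$ and of the centroid. The sets $\partial f(x)$ are uniformly bounded. By Lemma 2.2, they contain a relative ball of fixed radius about $g_{\mathcal U}$.

In particular, the orthogonal complement $\mathcal V$ is admissible, and $J(W)\le J(\mathcal V)\le C$. Let $S$ correspond to $W$, and let $X(u)=SQ(u,u)$. By (2.1) and (1.2),

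$$\tfrac13\big(T_W^g-T^g\big)(u)=H^{g_{\mathcal U}}(u,X(u))-(g-g_{\mathcal U})^\top Q(u,X(u)).$$

The mean square of this cubic form over $\partial f(x)$ is bounded, and so is its mean square over the ball just mentioned. Both coefficients of this affine function of $g$ are therefore bounded:

$$|H^{g_{\mathcal U}}(u,X(u))|\le C\|u\|^3,\qquad\|Q(u,X(u))\|\le C\|u\|^3.\tag{4.2}$$

Now let $\nu=S^\top g_{\mathcal U}=g_{\mathcal U}-g_W$. Admissibility gives $\|\nu\|\le C$. By (2.2), we must prove that $\nu^\top Q_x=O(e)$.

Consider the linear map $\nu'\mapsto\nu'^\top Q_x$ on $\mathcal V(x)$. In local orthonormal frames it depends smoothly on $x$, so its singular values are Lipschitz in $x$. Those that are positive at $\bar x$ stay bounded below, and the others are $O(e)$. Let $\nu_1$ be the projection of $\nu$ onto the span of the singular vectors of the first kind, and set $B=\nu_1^\top Q_x$. Then

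$$\|\nu_1\|\le C\|B\|,\qquad\|\nu^\top Q_x-B\|\le Ce.\tag{4.3}$$

Apply Lemma 4.1 on $\mathcal U(x)$, with the inner product $H^{g_{\mathcal U}}$ and $\omega(u)=g_{\mathcal U}^\top u$. By (4.2) and the first inequality in (4.3), its first two hypotheses hold with $\delta=C$. Since $\omega(X(u))=\nu^\top Q(u,u)$, the third holds with $\eta=Ce$. As $\|\omega\|\le Ce$, we conclude that $\|B\|\le Ce$. Hence $\nu^\top Q_x=O(e)$.

This proves the first estimate, and shows that $H^{g_W}$ is invertible. The second estimate follows since $g_{\mathcal U}=O(e)$, and the third follows from (2.5). □

Lemma 4.1 requires no bound on $X$ itself. This is why the theorem allows the span of $Q_x$ to change dimension at $\bar x$.

### 4.4. An invariant $\mathcal V$-step

Step 3 of Algorithm 4.3 uses a parameterization family, which need not be invariant. Under a spanning condition, we can instead return to $\mathcal M$ along $W$. We do not know how to dispense with this condition in general.

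**Theorem 4.5 (Invariant iteration).** *In the setting of Theorem 4.4, suppose that the values of $Q_{\bar x}$ span $\mathcal V(\bar x)$. For $x\in\mathcal M\setminus\{\bar x\}$ near $\bar x$, the complement $W$ is unique, the update*

$$N(x):=\psi_W(h_{\rm aff})$$

*is well defined, and $N(x)-\bar x=O(e^2)$. This iteration commutes, near $\bar x$, with every invertible affine change of variables.*

*Proof.* The spanning condition persists near $\bar x$, in the uniform form $\|\nu\|\le C\|\nu^\top Q_x\|$ for $\nu\in\mathcal V(x)$. Uniqueness follows from Theorem 4.2.

For a unit vector $\zeta\in\mathcal U(x)$, set $\omega(u)=\zeta^\top u$ and $B=(S^\top\zeta)^\top Q_x$. By (4.2) and the uniform spanning condition, Lemma 4.1 applies for the inner product $H^{g_{\mathcal U}}$, with $\delta=C$ and $\eta=0$. It gives $\|B\|\le C$, and so $\|S^\top\zeta\|\le C$. Thus $S$ is bounded.

Since $\mathrm Dv(u')=O(\|u'\|)$, the contraction principle solves (2.3) uniquely on a ball of radius independent of $x$. The solution satisfies $u'=u+O(\|u\|^2)$. Hence $N(x)=x+h_{\rm aff}+O(e^2)$, and Theorem 4.4 and (2.5) give $N(x)-\bar x=O(e^2)$.

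Finally, $N(x)$ is the endpoint of the continuous path in $\mathcal M$ that starts at $x$ and lies in $x+th_{\rm aff}+W$ at time $t\in[0,1]$. This description is independent of coordinates, as are $W$ and $h_{\rm aff}$. □

The theorem covers Example 1.4, and Example 1.3 at curved points. The next example is a nonsmooth analogue of the fact that Newton's method minimizes a quadratic in one step.

**Example 4.6 (One-step termination).** On $\mathbb R^p\times\mathbb R^k$, consider

$$f(y,w)=\tfrac12H(y,y)+\max_{\nu\in K}\ \nu^\top\big(w-\tfrac12B(y,y)\big).$$

Here $K$ is a convex body with $0$ in its interior, $B$ is a symmetric bilinear map whose values span $\mathbb R^k$, and $H-\nu^\top B\succ0$ for all $\nu\in K$. This function is a maximum of convex quadratics. It satisfies our assumptions with $\mathcal M=\{w=\frac12B(y,y)\}$, and its minimizer is $0$.

For $W=\{0\}\times\mathbb R^k$, every $\ell_W^g$ is quadratic, so $J(W)=0$. Moreover $g_W=(Hy,0)$ is a subgradient. Thus $W$ is the canonical complement. The function $f\circ\psi_W$ is quadratic, so $N(x)=0$ for every $x\in\mathcal M\setminus\{0\}$, in any affine coordinates. On the same function, every measurable invariant second-order rule fails to be Q-superlinear for almost every tilt in $\Omega$.

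## 5. Sequential Quadratic Programming

Let $\bar f$ be a smooth function that agrees with $f$ on $\mathcal M$, and let $\Phi=0$ be a local equation of $\mathcal M$. Multipliers $\lambda$ correspond bijectively to the points

$$g=\nabla\bar f(x)+\mathrm D\Phi(x)^*\lambda$$

of $\operatorname{aff}\partial f(x)$ [13, Sect. 5]. The function $\bar f+\lambda^\top\Phi-g^\top(\cdot)$ is stationary at $x$ and equals $f_g$ on $\mathcal M$. So the Hessian of the Lagrangian, restricted to $\mathcal U$, is $H^g$. When $H^g\succ0$, the SQP direction at the feasible point $x$ is $-(H^g)^{-1}g_{\mathcal U}$.

Our results are therefore statements about multiplier estimates. The least-squares estimate corresponds to $g_{\mathcal U}$. It gives quadratic convergence and uses the inner product. By Theorem 3.6, no measurable invariant estimate built from $\partial f(x)$ and the reduced Hessians gives Q-superlinear convergence, except for a null set of the tilts with curved minimizers. By Theorem 4.4, the estimate corresponding to $g_W$ gives an invariant direction and quadratic convergence.

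Two classical methods are both invariant and fast, and neither is a second-order rule in the sense of Definition 1.5. The primal-dual SQP method [2] carries its multiplier over from the previous iteration. The minimax method of [18] minimizes the maximum of the quadratic models of the pieces of $f$. Both use the blocks of the ambient Hessians that couple $\mathcal U$ with its complement. These blocks come from a smooth representation of $f$, and they are not determined by the subdifferential and the $\mathcal U$-Hessians. Theorem 3.6 shows that some additional information is unavoidable. Theorem 4.4 shows that the third derivatives of the $\mathcal U$-Lagrangians can supply it, with no representation of $f$ away from $\mathcal M$.
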